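# Sequential Thermal Min-Max Games: A Sharp Transition from Polynomial Time to PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward induction in a succinctly described game is PSPACE-hard for perfectly rational players. We determine how much bounded rationality removes this obstruction in a basic class of thermal min-max games. Two players with inverse temperatures $\beta_{\max},\beta_{\min}>0$ make $n$ binary moves in any prescribed order. The payoff is quadratic, and the couplings of each move have total absolute value at most one. If both inverse temperatures are below one, the value and the equilibrium probabilities can be computed to additive error $\varepsilon$ in randomized time polynomial in the input length and $1/\varepsilon$, however often the players alternate. If either exceeds one, approximating the value per move within a small constant is PSPACE-hard, even on graphs of bounded degree. The transition also holds without complexity assumptions: the memory needed to compute the value to additive error one jumps from polylogarithmic to polynomial. The algorithm rests on a norm that soft backward induction cannot increase, and it extends to bounded action sets and many-body payoffs under a Dobrushin-type condition.

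## 1 Introduction

Backward induction defines rational play in a sequential zero-sum game, but a player can rarely carry it out. When the payoff is given by a short formula, computing the value is hard for the $r$-th level of the polynomial hierarchy if there are $r$ rounds. It is PSPACE-hard if the number of rounds is unrestricted [2]. This is a standard reason to study bounded rationality.

Ichikawa [1] proposed thermal min-max games as a model of this situation. The minimum and maximum are replaced by nested Boltzmann averages, and each player's inverse temperature is read as a computational budget. However, a thermal strategy is itself defined by nested sums over exponentially many continuations. The model therefore raises a basic question: at which temperatures can a boundedly rational player compute the strategy that the model prescribes?

With one player, this is the problem of approximating a partition function, for which sharp thresholds are known [7–10]. With two players, the usual algorithms do not apply. A soft minimum and a soft maximum do not commute, so the moves cannot be summed in a convenient order. The equilibrium law is also not, in general, a Markov random field on the interaction graph. It is not even evident that a tractable range of temperatures survives as the number of alternations grows.

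We locate the threshold exactly for quadratic payoffs normalized by their largest absolute row sum. Alternation does not move the threshold from its one-player position. It changes what lies beyond it: the problem passes directly from polynomial time to PSPACE-hardness.

**Contributions.**

- **A sharp transition.** For normalized quadratic games, the value per move can be approximated to any fixed accuracy in logarithmic space if $\max(\beta_{\max},\beta_{\min})\le1$. Otherwise this is PSPACE-hard. The two sides are also separated unconditionally in space complexity.
- **A high-temperature theory for any order of play.** Under a Dobrushin-type condition, the value is analytic in a region that does not depend on the number, order or ownership of the moves. This yields polynomial-time algorithms and shows that equilibrium play is local.
- **Hardness from one strong player.** On graphs of degree $\Delta\ge3$, PSPACE-hardness holds as soon as one player passes the Ising tree uniqueness threshold. The opponent may have any positive inverse temperature.

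## 2 Problem Setting

**Sequential Thermal Games.** We use the multi-round form of the construction in [1], on finite action sets.

**Definition 1.** A *sequential thermal game* has publicly observed moves $1,\dots,n$, played in this order. Move $i$ has a finite action set $A_i$, a prior $\pi_i$, and a signed inverse temperature $\beta_i$. Given a payoff $H$, put $F_n=H$ and

$$
F_{k-1}(\sigma_{<k})=\frac1{\beta_k}\log\sum_{a\in A_k}\pi_k(a)\,e^{\beta_kF_k(\sigma_{<k},a)}. \tag{1}
$$

For $\beta_k=0$ the right side is the prior average. The *value* is $F=F_0$, and the *equilibrium probabilities* are

$$
p_k(a\mid\sigma_{<k})=\pi_k(a)\,e^{\beta_k\left(F_k(\sigma_{<k},a)-F_{k-1}(\sigma_{<k})\right)}. \tag{2}
$$

The maximizer owns the moves with $\beta_i>0$, and the minimizer owns those with $\beta_i<0$. By the Gibbs variational principle, (2) is the subgame-perfect equilibrium when the owner of move $i$ pays the opponent $1/|\beta_i|$ times the relative entropy of its choice from $\pi_i$.

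We use three elementary properties of (1). Each step is monotone and commutes with adding constants. Consecutive moves with equal $\beta_i$ merge into one Boltzmann average. If the payoff is a sum of functions of disjoint sets of moves, then so is every $F_k$.

**Quadratic Games.** Fix rational numbers $\beta_{\max},\beta_{\min}>0$, and write $\beta=\max(\beta_{\max},\beta_{\min})$.

**Definition 2.** A *quadratic game* has actions $\sigma_i=\pm1$, uniform priors, $\beta_i\in\{\beta_{\max},-\beta_{\min}\}$, and payoff

$$
H(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i,\qquad \sum_{j\ne i}|J_{ij}|\le1,\quad |h_i|\le1,
$$

where $J_{ji}=J_{ij}$.

A *round* is a maximal run of moves by one player. With two rounds and the minimizer first,

$$
F=-\frac1{\beta_{\min}}\log\mathbb E_x\Big[\big(\mathbb E_y\,e^{\beta_{\max}H(x,y)}\big)^{-\beta_{\min}/\beta_{\max}}\Big].
$$

This is the two-temperature free energy of [1], with cubes in place of simplices.

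**Computational Conventions.** The input lists the moves and the payoff terms with rational data, and $s\ge n$ denotes its length. Errors are additive. Randomized algorithms succeed with probability at least $3/4$. Depth-first evaluation of (1) approximates $F$ in polynomial space.

## 3 The Computational Phase Transition

**Theorem 1.** For quadratic games the following hold.

(a) If $\beta<1$, the value and any given equilibrium probability can be computed within $\varepsilon$ in randomized time polynomial in $s$ and $1/\varepsilon$. If the graph of nonzero couplings has bounded degree, the algorithm is deterministic.

(b) If $\beta\le1$, then for every fixed $\varepsilon>0$, $F/n$ can be computed within $\varepsilon$ in deterministic space $O(\log s)$.

(c) If $\beta>1$, there are $\varepsilon>0$ and $\Delta$ such that computing $F/n$ within $\varepsilon$ is PSPACE-hard on graphs of degree at most $\Delta$. Computing a given equilibrium probability within $\varepsilon$ is also PSPACE-hard, under Turing reductions.

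For one player, the value can always be approximated in randomized polynomial time with an NP oracle [21], and separating the two phases requires an assumption such as $\mathrm{NP}\ne\mathrm{RP}$. For two players the jump is large enough to be proved outright.

**Theorem 2.** Consider computing the value of a quadratic game, of unrestricted degree, within error $1$. If $\beta<1$, this can be done in deterministic space $(\log s)^{O(1)}$. If $\beta>1$, there is $c>0$ such that it cannot be done in deterministic space $O(s^c)$.

The next two sections give stronger statements on each side. All proofs are in the appendices.

## 4 Weak Rationality: Analyticity and Algorithms

We now allow payoffs $H=\sum_eH_e$, where $e$ ranges over distinct nonempty sets of moves and $H_e$ depends only on the moves in $e$. Put $w_e=\max|H_e|$. Two moves are adjacent in the *interaction graph* if they share a term. Their interaction strength is

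$$
I_{ij}=\tfrac14\max\big|H(a,b,\tau)-H(a',b,\tau)-H(a,b',\tau)+H(a',b',\tau)\big|,
$$

where $a,a'\in A_i$, $b,b'\in A_j$, and $\tau$ fixes the other moves.

**Definition 3.** Let $D\ge2$ and $\theta<1$. A game is *$(D,\theta)$-subcritical* if the quantities $|A_i|$, $|e|$, $|\beta_i|$ and $\sum_{e\ni i}w_e$ are all at most $D$, and

$$
|\beta_i|\sum_{j\ne i}I_{ij}\le\theta\qquad\text{for every } i. \tag{3}
$$

The priors, the order of play and the signs of the $\beta_i$ are arbitrary. A quadratic game has $I_{ij}=|J_{ij}|$, so it is $(2,\beta)$-subcritical when $\beta<1$.

**Theorem 3.** Fix $D$ and $\theta<1$. There are $\rho,c,C>0$ such that the following hold for all $(D,\theta)$-subcritical games.

(a) The value of the game with payoff $zH$ extends holomorphically in $z$ to the complex $\rho$-neighborhood of $[0,1]$, with modulus at most $Cn$.

(b) The algorithms of Theorem 1(a), Theorem 1(b) and the first part of Theorem 2 exist for this class.

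(c) For every $r$, the probability $p_k(a\mid\sigma_{<k})$ is determined within $Ce^{-cr}$ by the part of the game and of the history within distance $r$ of move $k$.

Part (c) links temperature to limited look-ahead. Below the threshold, a player who examines only a neighborhood of the current move reproduces the full backward induction up to an exponentially small error.

The mechanism resembles Gaussian elimination on a diagonally dominant matrix. Eliminating move $k$ adds at most $|\beta_k|\,|J_{ik}|\,|J_{kj}|$ to the effective interaction of $i$ and $j$, whoever owns $k$. Row $i$ thus loses the entry $|J_{ik}|$ and gains at most $\theta|J_{ik}|$. Elimination also creates interactions of every order. Appendix A builds a norm that controls all of them and still never increases.

Theorem 3 also gives a typical-case limit for sparse ensembles, one of the extensions suggested in [1].

**Corollary 4.** Let $\beta\le1$. Take a uniformly random $\Delta$-regular graph with i.i.d. couplings in $[-1/\Delta,1/\Delta]$, i.i.d. fields in $[-1,1]$, i.i.d. owners and a uniformly random order of play, all independent. Assume that $\Delta$ and the three laws do not depend on $n$. Then $F/n$ converges in probability to a constant.

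## 5 Strong Rationality: Hardness

**Theorem 5.** Let $\Delta\ge3$ and $0<J_0\le1/\Delta$. Call a player with inverse temperature $b$ *strong* if $(\Delta-1)\tanh(bJ_0)>1$. Consider quadratic games of degree at most $\Delta$ with $|J_{ij}|\le J_0$.

(a) If at least one player is strong, computing $F/n$ within some constant $\varepsilon>0$ is PSPACE-hard.

(b) If both players are strong, then for every $r\ge1$ there is $\varepsilon>0$ such that computing $F/n$ within $\varepsilon$ is $\Sigma_r^p$-hard for games with at most $r$ rounds in which the maximizer moves last.

The case $r=2$ concerns the two-temperature free energy itself. Taking $J_0=1/\Delta$, the tractable and hard regions at fixed degree are separated only by the window

$$
1<\beta\le\Delta\operatorname{artanh}\frac1{\Delta-1}=1+O(1/\Delta).
$$

In the proof, a strong player stores a bit in the phase of an ordered Ising system. A weak opponent need not be able to do this, but it can place a small bet on the next bit at negligible entropic cost. Correctly chosen bets make the strong player indifferent, so the bit enters the value exactly as a fair coin would. The game then simulates a game against nature.

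Hardness persists when, as in the bilinear payoffs of [1], every coupling joins opposing players.

**Corollary 6.** If $\beta_{\max}=\beta_{\min}>2\log(2+\sqrt3)\approx2.634$, then computing $F/n$ within some constant is PSPACE-hard for quadratic games of degree at most four with no coupling between moves of the same player.

## 6 Related Work

**Thermal and Logit Games.** Recursions with a signed temperature at each node appear in the work of Ortega and Braun [3]. They differ from the agent quantal response equilibrium [4] in that continuation values include information costs. Varga [5] related two-round spin games to the polynomial hierarchy and studied them with negative replica numbers. The analyses in [1, 5] use the replica method and concern typical instances. Grill et al. [6] exploit the smoothness of entropy-regularized games for planning with a fixed discount factor. Our games have no discounting and a growing horizon.

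**Computational Phase Transitions.** For two-spin partition functions, the boundary between approximability and NP-hardness was identified in work including that of Weitz [7], Sly [8], Sly and Sun [9], and Galanis, Štefankovič and Vigoda [10]. With one player, the location of our threshold follows from Dobrushin's condition [11] and from [9]. We know of no earlier sharp temperature threshold between polynomial time and PSPACE-hardness.

**High-Temperature Expansions.** Analyticity of ordinary lattice free energies under mixing conditions is classical [12]. Our majorant is in the spirit of the one used by Brydges and Kennedy [13] for Mayer expansions. The new ingredient is its monotonicity under arbitrary sequences of soft minima and maxima, up to the sharp constant in (3). The passage from analyticity to algorithms follows Barvinok [14] and Patel and Regts [15], with a sampling step for unbounded degree.

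**Hardness of Approximating Games.** We start from the gap theorems of Condon, Feigenbaum, Lund and Shor [16] and of Ko and Lin, as extended in [17]. We use the expander replacement of Papadimitriou and Yannakakis [18] and the phase gadgets of [8, 9]. Replacing a coin by a bet is the hedging argument of game-theoretic probability [19].

## 7 Conclusion

In normalized quadratic games, temperature has a precise computational meaning. If both inverse temperatures are below one, equilibrium play is local and efficiently computable for every order of moves. If either is above one, approximating it is as hard as perfectly rational backward induction.

Several questions remain open. We have not found the exact threshold at a fixed degree or for purely bilinear payoffs. At $\beta=1$ we approximate only the value per move. Finally, the dense Gaussian ensemble of [1] has absolute row sums of order $\sqrt n$, so it lies outside condition (3).

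## Appendix A. Derivation of Analyticity

In Appendices A and B, the constants $c,C$ depend only on $D$ and $\theta$. For formal power series, $X\ll Y$ means that each coefficient of $X$ is at most the corresponding coefficient of $Y$.

### A.1 The majorant

Fix $z_0\in[0,1]$, and introduce a variable $z_e$ for each term. Extend each $H_e$ multilinearly to mixed actions $x_i\in\mathbb R^{A_i}$, and write $\mathbf 1_a$ for the pure action $a$. Define

$$
f_n(x;\mathbf z)=\sum_e(z_0+z_e)H_e(x),\qquad
f_{k-1}(x_{<k};\mathbf z)=\frac1{\beta_k}\log\sum_a\pi_k(a)\,e^{\beta_kf_k(x_{<k},\mathbf 1_a;\mathbf z)}.
$$

These functions are real-analytic. At pure actions they are the continuation values for the payoff $\sum_e(z_0+z_e)H_e$.

A *derivative of type $i$* is a directional derivative in $x_i$ along some vector $(\mathbf 1_a-\mathbf 1_b)/2$. Given multi-indices $\alpha$ and $\mu$, apply $\alpha_i$ derivatives of type $i$, for each $i\le k$, to $\partial_{\mathbf z}^\mu f_k$. Let $M_k(\alpha,\mu)$ be the largest absolute value of the result at $\mathbf z=0$, over all choices of directions and all probability vectors $x_1,\dots,x_k$. Set

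$$
\hat f_k(u,\mathbf z)=\sum_{\mu\ne0\ \text{or}\ |\alpha|\ge2}M_k(\alpha,\mu)\,\frac{u^\alpha\mathbf z^\mu}{\alpha!\,\mu!},
\qquad
\Lambda_k(t)=\frac{|\beta_k|}2t^2+\sum_{l\ge3}(9Dt)^l.
$$

**Lemma A.1.** Write $\hat f_k=X+u_kY+O(u_k^2)$, where $X$ and $Y$ do not involve $u_k$. Then $\hat f_{k-1}\ll X+\Lambda_k(Y)$.

*Proof.* Let $L$ be a nonempty list of derivatives, each of a type $i<k$ or in some $z_e$. Write $M_k(L)$ for the corresponding bound, and put $g_a=f_k(\,\cdot\,,\mathbf 1_a;\,\cdot\,)$. Faà di Bruno's formula gives

$$
\partial_Lf_{k-1}=\sum_{\mathcal P}\beta_k^{|\mathcal P|-1}\operatorname{cum}\big(\partial_Bg_a:B\in\mathcal P\big).
$$

Here $\mathcal P$ ranges over set partitions of $L$, and the joint cumulant is taken with $a$ distributed proportionally to $\pi_k(a)e^{\beta_kg_a}$.

The one-block term is an average, so its absolute value is at most $M_k(L)$.

For the other terms, apply the mean value theorem on the segment from $\mathbf 1_b$ to $\mathbf 1_a$. It shows that $a\mapsto\partial_Bg_a$ takes values in an interval of length $2M_k(B+k)$, where $B+k$ is $B$ with one added derivative of type $k$. Lemma D.1 then gives

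$$
M_{k-1}(L)\le M_k(L)+\sum_{|\mathcal P|\ge2}\Lambda_k^{(|\mathcal P|)}(0)\prod_{B\in\mathcal P}M_k(B+k).
$$

The series $Y$ has no constant term, and its derivative at the origin indexed by a nonempty $B$ is $M_k(B+k)$. By Faà di Bruno's formula again, the last sum is the derivative of $\Lambda_k(Y)$ at the origin indexed by $L$. ∎

### A.2 Monotonicity under backward induction

The next lemma has two readings. In the *numerical* one, $m_i$ and $z_e$ are nonnegative numbers and series are summed in $[0,\infty]$. In the *formal* one, each $m_i$ is a series in $\mathbf z$ with nonnegative coefficients and no constant term, and $\le$ means $\ll$. In both, derivatives are taken before substituting $u=m$.

**Lemma A.2.** Suppose that

$$
\Lambda_i'\big(\partial_{u_i}\hat f_n(m,\mathbf z)\big)\le m_i\qquad\text{for all } i. \tag{4}
$$

Then $\partial_v\hat f_k(m,\mathbf z)\le\partial_v\hat f_n(m,\mathbf z)$ for every $k$ and every variable $v$ among $u_1,\dots,u_k$ and the $z_e$.

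*Proof.* We use downward induction on $k$. Assume the claim for $k$, and evaluate all series at $(m,\mathbf z)$. Since the coefficients are nonnegative,

$$
Y\le\partial_{u_k}\hat f_k\le\partial_{u_k}\hat f_n.
$$

Hence $\Lambda_k'(Y)\le m_k$ by (4). For $v\ne u_k$, Lemma A.1 gives

$$
\partial_v\hat f_{k-1}\le\partial_vX+\Lambda_k'(Y)\,\partial_vY\le\partial_vX+m_k\,\partial_vY\le\partial_v\hat f_k.
$$

This proves the claim for $k-1$. ∎

### A.3 Proof of Theorem 3(a)

The function $f_n$ is affine in each $x_i$ and in $\mathbf z$, and our directions have $\ell^1$ norm at most one. Therefore

$$
\hat f_n\ll z_0\sum_{i<j}I_{ij}u_iu_j+z_0\sum_ew_e\sum_{S\subseteq e,\ |S|\ge3}\ \prod_{i\in S}u_i+\sum_ew_ez_e\prod_{i\in e}(1+u_i). \tag{5}
$$

Take $m_i=\delta\le1$ and $z_e=\rho:=\delta^2$. Then

$$
\partial_{u_i}\hat f_n\le\delta\sum_jI_{ij}+C\delta^2,\qquad \sum_jI_{ij}\le D^2.
$$

By (3), the left side of (4) is at most $\theta\delta+C\delta^2$ for small $\delta$. Fix $\delta$ so that this is at most $\delta$. Lemma A.2 now gives

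$$
\sum_e\partial_{z_e}\hat f_0\le2^D\sum_ew_e\le Cn,\qquad \partial_{u_k}\hat f_k\le C. \tag{6}
$$

Let $F(z)$ be the value for the payoff $zH$. We have $|F(z_0)|\le Dn$. By the first bound in (6), the Taylor series of $F(z)$ at $z_0$ converges on $|z-z_0|<\rho$ and is bounded there by $Cn$. It agrees with the real-analytic function $F(z)$ on the real diameter of this disc. The series for different $z_0\in[0,1]$ therefore agree on overlaps, which proves (a).

Now fix a history and two actions, and let $g(z)$ be $F_k(\sigma_{<k},a)-F_k(\sigma_{<k},b)$ for the payoff $zH$. Changing move $k$ changes $H$ by at most $2D$, so $|g(z_0)|\le2D$. The second bound in (6) shows in the same way that $g$ extends to the same neighborhood, with

$$
|g(z)|\le C. \tag{7}
$$

## Appendix B. Algorithms

Let $\sum_{\mu\ne0}c_\mu\mathbf z^\mu$ be the Taylor series at $0$ of the value for the payoff $\sum_ez_eH_e$. We view $\mu$ as a multiset of terms. Theorem 3(a) and Lemma D.2 give explicit weights $\lambda_{r,l}\in[0,1]$ with

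$$
\Big|F-\sum_{1\le|\mu|\le r}\lambda_{r,|\mu|}\,c_\mu\Big|\le Cne^{-cr}. \tag{8}
$$

### B.1 A tree bound on the coefficients

Choose $C_0\ge1$ such that $\Lambda_i'(t)\ll\sum_{j\ge1}(C_0t)^j$ for all $i$. Define formal series with nonnegative coefficients by

$$
y_i=1+C_0\,y_iS_i,\qquad S_i=\sum_{e\ni i}w_ez_e\prod_{j\in e}y_j. \tag{9}
$$

Let $t_\mu$ be the coefficient of $\mathbf z^\mu$ in $\sum_iy_i$.

Take $z_0=0$ and $m_i=y_i-1=\sum_{j\ge1}(C_0S_i)^j$. By (5), $\partial_{u_i}\hat f_n(m,\mathbf z)\ll S_i$, so (4) holds in the formal reading. Lemma A.2 yields

$$
\sum_\mu|\mu|\,|c_\mu|\,\mathbf z^\mu=\sum_ez_e\,\partial_{z_e}\hat f_0\ll\sum_ew_ez_e\prod_{j\in e}y_j\ll\sum_i(y_i-1).
$$

Hence $|c_\mu|\le t_\mu$.

The coefficients $t_\mu$ describe a random exploration. A call at move $i$ does one of three things:

- With probability $1/2$, it returns.
- For each $e\ni i$, with probability $w_e/(2D)$, it records $e$ and then makes one call at $i$ and one at each $j\in e$.
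- With the remaining probability, it aborts the whole run.

Start with one call at a uniformly random move. Let $P(\mu)$ be the probability that the run finishes and records exactly $\mu$. Finished runs correspond to the terms obtained by expanding (9), and a run recording $\mu$ makes $1+\sum_e\mu_e(|e|+1)$ calls. Thus

$$
P(\mu)=\frac{t_\mu}{n}\,(C_0D)^{-|\mu|}\,2^{-1-\sum_e\mu_e(|e|+1)},
\qquad\text{so}\qquad |c_\mu|\le nC^{|\mu|}P(\mu). \tag{10}
$$

### B.2 Proof of Theorem 3(b)

**Computing one coefficient.** Let $|\mu|\le r$. Work modulo all monomials that do not divide $\mathbf z^\mu$. This ring has dimension at most $2^r$, and only the at most $Dr$ moves occurring in $\mu$ matter. Continuation values vanish at $\mathbf z=0$, so the exponential and logarithm in (1) are finite sums in this ring. Backward induction over at most $D^{Dr}$ plays gives $c_\mu$. Iterating (9) $r$ times gives $t_\mu$. Both computations take time $C^r\operatorname{poly}(s)$.

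**Polynomial time.** Choose $r=O(\log(n/\varepsilon))$ so that the right side of (8) is at most $\varepsilon/2$. Run the exploration, aborting once it records more than $r$ terms. If it finishes with $\mu\ne0$, output $\lambda_{r,|\mu|}c_\mu/P(\mu)$. Otherwise output zero.

By (10), this is an unbiased estimator of the sum in (8), bounded by $nC^r$. The average of $O(n^2C^{2r}/\varepsilon^2)$ runs has the required accuracy, and this number is polynomial.

If the interaction graph has degree at most $\Delta$, each call has at most $2^\Delta+1$ non-aborting outcomes. There are then at most $n(2^\Delta+1)^{1+(D+1)r}$ relevant runs. Listing them finds every $\mu$ with $|\mu|\le r$ and $c_\mu\ne0$, so the sum in (8) can be evaluated deterministically.

A continuation value is the value of the game in which the earlier priors are point masses. That game is again subcritical, so (2) gives the equilibrium probabilities.

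**Logarithmic space.** For error $\varepsilon n$ with $\varepsilon$ fixed, $r$ is constant. There are polynomially many $\mu$. Each $c_\mu$ is one of finitely many polynomials in boundedly many bounded input numbers. The sum can therefore be computed with $O(\log s)$ bits.

**Polylogarithmic space.** For error $1$, take $r=O(\log s)$ and enumerate all $\mu$ with $|\mu|\le r$ in space $O(\log^2s)$. Each $c_\mu$ is needed to $O(\log^2s)$ bits.

Keep only the terms of $\mu$. Take the forward difference of order $\mu$ of the value at $\mathbf z=0$, with step $h$, and divide it by $\mu!\,h^{|\mu|}$. By (10), $\sum_{|\nu|=l}|c_\nu|\le nC^l$. So for small $h$ the result differs from $c_\mu$ by at most $n(Cr)^{r+1}h$. It suffices to take $\log(1/h)$ and the working precision polylogarithmic in $s$. The restricted game has at most $Dr$ moves, so depth-first evaluation uses polylogarithmic space. ∎

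This proves Theorem 1(a), the first part of Theorem 2, and Theorem 1(b) for $\beta<1$. If $\beta=1$, multiply the payoff by $1-\varepsilon/3$. The game becomes subcritical, and its value changes by at most $\varepsilon n/2$ because $|H|\le3n/2$. This completes Theorem 1(b).

### B.3 Locality and the typical value

*Proof of Theorem 3(c).* By (7) and Lemma D.2, $g(1)$ is determined within $Ce^{-cr}$ by the first $r$ Taylor coefficients of $g$ at zero. Expand these in the variables $z_e$. By additivity over disjoint sets of moves, $\mu$ contributes only if its terms are connected and one of them contains $k$. If $|\mu|\le r$, all its moves lie within distance $r$ of $k$. Finally, $p_k$ is a Lipschitz function of the differences $g(1)$. ∎

*Proof of Corollary 4.* By the rescaling above we may assume $\beta<1$. Generate the order of play from i.i.d. uniform labels. Only connected $\mu$ contribute to (8). Share each contribution equally among the moves of $\mu$. The truncated sum divided by $n$ is then an average of a bounded function of marked balls of radius $r$.

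With high probability all but $o(n)$ of these balls are trees. Disjoint balls have independent marks, so the average converges in probability to a constant $\nu_r$. By (8), the sequence $\nu_r$ is Cauchy and $F/n$ converges to its limit. ∎

## Appendix C. Derivation of Hardness

A *bit game* is a sequence of $\pm1$ variables together with a payoff. Each variable is a max bit, a min bit or a coin. The value is obtained by maximizing, minimizing or averaging, in reverse order.

Lemma D.4 supplies hard bit games whose payoff is the number of satisfied predicates among $m$ predicates of bounded arity. Each predicate is a sum of indicators of assignments $a$, and

$$
\mathbf 1\{b=a\}=\max_{y=\pm1}\frac{1+y}2\Big(1-\sum_i\frac{1-a_ib_i}2\Big).
$$

Append these variables $y$ as final max bits, multiply the payoff by four, and drop the constant term. The payoff becomes a sum $Q$ of $O(m)$ monomials of the form $\pm b_v$ or $\pm b_vb_w$, with repetitions allowed. Delete all bits that do not occur in $Q$.

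### C.1 Replacing coins by bets

Suppose bit $v$ occurs $d_v$ times. Replace it by $d_v$ copies, one for each occurrence, and connect the copies by the expander of Lemma D.5. The new game is played in the original order, with the following rules.

- The copies of a min bit are chosen by the minimizer. All other copies are chosen by the maximizer.
- The player who chooses the copies pays the opponent $4$ for each expander edge whose endpoints disagree.
- Just before the copies of a coin are chosen, the minimizer places a *bet* $t\in[-B,B]$ on each of them. A bet $t$ on a copy $x$ adds $tx$ to the payoff.

Call this the *betting game*, and let $U_B$ be its value under exact minimization and maximization.

**Lemma C.1.** For every $B\ge1$, $U_B$ equals the value of the bit game with payoff $Q$.

*Proof.* Let $W_v(b_1,\dots,b_v)$ be the continuation values of the bit game. At a coin we can write $W_v=W_{v-1}+\delta_vb_v$, where $\delta_v$ depends on the earlier bits. Changing $b_v$ changes $Q$ by at most $2d_v$, so $|\delta_v|\le d_v$.

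In a play of the betting game, let $b_v$ be the majority of the copies of $v$, with ties resolved to $+1$. At a coin, let $t_v$ be the sum of the bets.

Let the maximizer always choose unanimous copies. At a max bit it takes the optimal value, and at a coin it takes the sign of $\delta_v+t_v$. Telescoping gives $Q(b)+\sum_vt_vb_v\ge W_0$. Minority copies occur only at min bits. Each lowers the monomials by at most $2$ and, by expansion, costs the minimizer at least $4$. Hence $U_B\ge W_0$.

Conversely, let the minimizer choose its copies unanimously and optimally, and bet $-\delta_v/d_v$ on each copy of a coin. Then $Q(b)+\sum_vt_vb_v\le W_0$. Each minority copy of the maximizer raises the monomials and bets by at most $4$ in total and costs at least $4$. Hence $U_B\le W_0$. ∎

From now on, subtract the known constant term from the payoff of the betting game and from $U_B$. Number its variables $x_1,\dots,x_N$ in order of play, where $N=O(m)$. The payoff has three kinds of terms:

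- $R_{vw}x_vx_w$, for bits $v<w$;
- $R_vx_v$, for a bit $v$;
- $x_vx_w$, for a bet $v$ on a later max bit $w$.

The coefficients are bounded integers. Each variable occurs in at most a constant number $D_0$ of terms, and each bet occurs in exactly one.

### C.2 Thermal simulation

Let $\mathsf P_q$ be the law of independent spins of mean $q$. A *switch of bias $q\in(0,1)$* for inverse temperature $b$ is a zero-field Ising model with distinguished *terminals*. At inverse temperature $b$, the law of the terminals must be pointwise within a factor $2$ of $\frac12(\mathsf P_q+\mathsf P_{-q})$. Lemma D.3 gives switches with any number of terminals and a bias independent of that number.

Fix a small $\eta>0$ and an integer $K$. Replace each variable by a block of consecutive thermal moves of its owner:

- A bit $v$ becomes a switch of bias $q_v$ with $D_0$ groups of $K$ terminals. Its internal couplings are negated if the owner is the minimizer.
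- A bet becomes one group of $K$ spins with no internal couplings.

Each term of the betting game uses its own group in each block that it involves:

- $R_{vw}x_vx_w$ becomes a perfect matching between two groups, with coupling $\eta R_{vw}/(q_vq_w)$.
- $R_vx_v$ becomes a field $\eta R_v/q_v$ on one group.
- A bet term becomes a perfect matching with coupling $J_0$.

Let $\beta_v$ be the signed inverse temperature of block $v$. If $x,\tau\in\{\pm1\}$ and a spin $\sigma$ has mean $q_vx$, then

$$
\frac1{\beta_v}\log\mathbb E\,e^{\beta_vJ\tau\sigma}=a_v(J)+\ell_v(J)\,\tau x,
\qquad
\ell_v(J)=\frac{\operatorname{artanh}(q_v\tanh\beta_vJ)}{\beta_v}. \tag{11}
$$

Here $a_v(J)$ does not depend on $x$ or $\tau$, and $\ell_v(J)=q_vJ+O(|J|^3)$. Let $\ell>0$ denote $\ell_v(J_0)$ for a switch of the maximizer.

**Lemma C.2.** Let $\eta\le\min(1,\ell)$. Let $A$ be the sum of the values of the isolated switches and of the constants $Ka_w(J)$, one for each matching, where $w$ is the later block of that matching. The value $F$ of the thermal game satisfies

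$$
|F-A-\eta KU_1|\le CN\big(\eta^2K+\sqrt K\big), \tag{12}
$$

with $C$ independent of $\eta$, $K$ and $N$.

*Proof.* Let $H'$ be the payoff without the internal couplings of the switches. Define

$$
T_vG=\beta_v^{-1}\log\mathbb E\,e^{\beta_vG},
$$

where the expectation is over the terminal law for a switch and over the uniform law for a bet. Then $F$ is $T_1\cdots T_NH'$ plus the values of the isolated switches.

Define the *reading* of a group with average spin $\bar\sigma$ to be $\bar\sigma/q_v$ for a switch and $\ell\bar\sigma/\eta$ for a bet. For $0\le v\le N$, define a hybrid payoff as follows. A term all of whose variables have index at most $v$ keeps its form in $H'$. Every other term is $\eta K$ times its form in the betting game, with any variable of index at most $v$ replaced by the reading of the corresponding group.

Let $G_v$ be the exact min-max value of this payoff over $x_{v+1},\dots,x_N$, with bets in $[-B,B]$. It is a function of the spins in the first $v$ blocks. Moreover $G_N=H'$ and $G_0=\eta KU_B$. We compare $T_vG_v$ with $G_{v-1}$.

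*Block $v$ is a bit.* Fix the earlier spins. Then $G_v$ is the sum of the matchings from earlier blocks into $v$ and a function $\Gamma$ of the readings of the other groups of $v$. The later variables coupled to $v$ are bits, so $\Gamma$ is $O(\eta K)$-Lipschitz in each reading.

First replace the terminal law by $\mathsf P_{q_vx}$, where $x=\pm1$. The groups are then independent. By (11), an incoming matching from a group with average spin $\bar\tau$ contributes exactly

$$
Ka_v(J)+K\ell_v(J)\,\bar\tau x.
$$

The second summand is the corresponding term of the $(v-1)$-th hybrid payoff at $x_v=x$. This is exact for a bet, and it holds up to $O(\eta^3K)$ otherwise.

Each remaining spin changes $\Gamma$ by $O(\eta)$. The bounded-differences inequality gives

$$
\beta_v^{-1}\log\mathbb E\,e^{\beta_v\Gamma}=\mathbb E\,\Gamma+O(\eta^2K).
$$

Each reading has mean $x$ and variance $O(1/K)$, so $\mathbb E\,\Gamma=\Gamma(x,\dots,x)+O(\eta\sqrt K)$.

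Restoring the true terminal law takes the maximum over $x$, or the minimum if $\beta_v<0$, up to an error $O(1)$. Hence

$$
T_vG_v=G_{v-1}+\sum_{\text{incoming}}Ka_v(J)+O\big(\eta^2K+\sqrt K\big),
$$

uniformly in $B$ and in the earlier spins.

*Block $v$ is a bet.* Now $G_v=\Gamma(\ell\bar\sigma/\eta)$, where $\Gamma$ is $\eta K$-Lipschitz and $G_{v-1}=\min_{|x|\le B}\Gamma(x)$.

If $B=\ell/\eta$, every reading is a legal bet, so $T_vG_v\ge G_{v-1}$.

If $B=1$, let $x$ attain the minimum. Apply the Gibbs variational principle with the trial law $\mathsf P_{\eta x/\ell}$, whose relative entropy from the uniform law is at most $K\eta^2/\ell^2$. Under this law the reading has mean $x$ and standard deviation at most $\ell/(\eta\sqrt K)$. Therefore

$$
T_vG_v\le G_{v-1}+\ell\sqrt K+\frac{K\eta^2}{\ell^2\beta_{\min}}.
$$

The operators $T_v$ are monotone and commute with adding constants. Chaining the estimates with $B=\ell/\eta$ gives the lower bound in (12), with $U_{\ell/\eta}$ in place of $U_1$. Chaining them with $B=1$ gives the upper bound. By Lemma C.1, $U_{\ell/\eta}=U_1$. ∎

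### C.3 Proofs of the hardness statements

*Proof of Theorem 5.* In (a) we may assume that the maximizer is strong, by negating the payoff and exchanging the players if necessary. Start from Lemma D.4(i), which uses no min bits. In (b) start from Lemma D.4(ii), which uses no coins, so that the construction adds no rounds. In both cases $U_1$ has a gap of at least $cm$, at a known location, between members and nonmembers of the language.

Use the switches of Lemma D.3(i). Choose a small constant $\eta$ and then a large constant $K$, so that the error in (12) is at most $c\eta Km/4$. Each terminal receives at most one new edge, so the degree is at most $\Delta$. For small $\eta$, all couplings are at most $J_0$ and all fields are at most one in absolute value.

The switches have constant size, so $n=O(m)$ and $F$ has a gap proportional to $n$. The coefficients and the summands of $A$ come from a fixed finite set. Replacing them by sufficiently close rationals, rounded toward zero, preserves the gap. ∎

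*Proof of Theorem 1(c).* If $\beta>1$, then $(\Delta-1)\tanh(\beta/\Delta)>1$ for large $\Delta$. So Theorem 5(a) applies with $J_0=1/\Delta$.

For the second statement, (2) gives, along any play $\sigma$,

$$
F=H(\sigma)-\sum_k\beta_k^{-1}\log\big(2p_k(\sigma_k\mid\sigma_{<k})\big).
$$

Changing one move changes $H$ by at most $4$, so each probability is at least $(1+e^{4\beta})^{-1}$. Knowing these $n$ probabilities within a small $\varepsilon$ therefore determines $F/n$ within $O(\varepsilon)$. ∎

*Proof of the second part of Theorem 2.* Assume $\beta_{\max}>1$. By the space hierarchy theorem, some language in PSPACE cannot be decided in linear space. Apply Lemma D.4(iii) to it. The resulting $U_1$ has a gap of at least $2$.

Fix a rational $\kappa\in(1/\beta_{\max},1)$. Use the switches of Lemma D.3(ii), with $J_0=1-\kappa$, so that all absolute row sums are at most one. Take $\eta=c/N$ and $K=\lceil C'N^4\rceil$, with $c$ small and then $C'$ large. The error in (12) is at most $\eta K/4$, and $\eta K\ge8$. Hence $F$ has a gap of at least $12$.

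The game has polynomial size. Its coefficients and $A$ are needed only to $O(\log N)$ bits. They can be computed in polylogarithmic space, since the bias solves a scalar equation and the partition function of a switch is a sum of polynomially many explicit terms, one for each magnetization. The whole reduction thus runs in polylogarithmic space. An algorithm using space $O(s^{c'})$, for small enough $c'$, would decide the language in linear space, a contradiction. ∎

*Proof of Corollary 6.* Take $\Delta=4$ and $J_0=(2\beta)^{-1}\log\cosh(\beta/2)\le1/4$. Then $3\tanh(\beta J_0)=3\tanh^2(\beta/4)>1$, so Theorem 5(a) applies. Its instances have no coupling between two moves of the minimizer.

Replace each coupling $J\sigma_i\sigma_j$ between moves of the maximizer by $a\tau(\sigma_i-\operatorname{sgn}(J)\sigma_j)$, where $\tau$ is a new final move of the minimizer. Choose $a\in(0,1/4]$ with $(2\beta)^{-1}\log\cosh(2\beta a)=|J|$. Eliminating $\tau$ gives exactly $J\sigma_i\sigma_j-|J|$.

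The new game has degree at most four, absolute row sums at most one, and at most $3n$ moves. Its value differs from the old one by a known constant. Round the coefficients as before. ∎

## Appendix D. Mathematical Preliminaries

### D.1 Analytic tools

**Lemma D.1.** Let $l\ge2$, and let $X_j$ take values in an interval of length $2a_j$ for $j=1,\dots,l$. Their joint cumulant has absolute value at most $a_1a_2$ if $l=2$, and at most $9^l\,l!\prod_ja_j$ in general.

*Proof.* By translation and scaling, assume $|X_j|\le1$. The case $l=2$ follows from Cauchy–Schwarz. For complex $|t_j|\le1/(3l)$,

$$
\big|\mathbb E\,e^{\sum_jt_jX_j}-1\big|\le e^{1/3}-1<1/2.
$$

So the logarithm of this expectation is holomorphic there and bounded by one. Cauchy's estimate bounds the cumulant by $(3l)^l\le9^l\,l!$. ∎

**Lemma D.2** (a form of the interpolation method of [14]). For every $\rho>0$ there are $c,C>0$ and explicit weights $\lambda_{r,l}\in[0,1]$ with the following property. Let $g$ be holomorphic and bounded by $M$ on the $\rho$-neighborhood of $[0,1]$, with Taylor series $\sum_{l\ge1}g_lz^l$ at zero. Then

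$$
\Big|g(1)-\sum_{l\le r}\lambda_{r,l}\,g_l\Big|\le CMe^{-cr}.
$$

*Proof.* Let $\phi(t)=-\frac\rho3\log\big(1-(1-e^{-3/\rho})t\big)$. It has nonnegative Taylor coefficients, with $\phi(0)=0$ and $\phi(1)=1$. On the closed unit disc, its real part lies in $[-\frac\rho3\log2,1]$ and its imaginary part is at most $\pi\rho/6$ in absolute value. By compactness, $\phi$ maps a disc of some radius $R>1$ into the neighborhood.

The $j$-th Taylor coefficient of $g\circ\phi$ is therefore at most $MR^{-j}$ in absolute value. Truncate this series at degree $r$ and put $t=1$. This gives the claim, with $\lambda_{r,l}$ the sum of the coefficients of $\phi^l$ of degree at most $r$. ∎

### D.2 Switches

**Lemma D.3.** In each of the following cases there is $q\in(0,1)$ such that, for every $L$, a switch of bias $q$ with $L$ terminals exists for inverse temperature $b$.

(i) (Sly and Sun [9].) $\Delta\ge3$ and $(\Delta-1)\tanh(bJ_0)>1$. The switch has couplings $J_0$ and degree at most $\Delta$, and its terminals have degree at most $\Delta-1$.

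(ii) $b\kappa>1$. The switch is a complete graph on $M=O(L^2)$ vertices with couplings $\kappa/M$.

Part (i) is the bipartite gadget of [9] for the zero-field antiferromagnetic Ising model, with the spins on one side flipped. Its two phases are asymptotically balanced, and given the phase its terminals are asymptotically independent. Theorems 1 and 2 can be proved with part (ii) alone, since constant-size complete graphs also give bounded degree.

*Proof of (ii).* By the Hubbard–Stratonovich identity, the spins are independent with mean $\tanh t$, given a variable $t$ whose density is proportional to $e^{M\psi(t)}$. Here $\psi(t)=\log\cosh t-t^2/(2b\kappa)$. This even function has exactly two maxima $\pm t_*\ne0$, both nondegenerate, and

$$
-C(|t|-t_*)^2\le\psi(t)-\psi(t_*)\le-c(|t|-t_*)^2.
$$

Hence $\mathbb E\exp\big(2L\,\big||t|-t_*\big|\big)\le2$ once $M\ge C'L^2$. The log-probability of any configuration of $L$ spins is $2L$-Lipschitz in $t$. This gives the upper bound with $q=\tanh t_*$, and Jensen's inequality gives the lower bound. ∎

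### D.3 Results from complexity theory

**Lemma D.4.** Each language below reduces to bit games whose payoff is the number of satisfied predicates among $m$ predicates of bounded arity. Members of the language give value $m$.

(i) For a PSPACE-complete language, there is a polynomial-time reduction using only max bits and coins. Nonmembers give value at most $(1-c)m$, for a constant $c>0$ [16].

(ii) For each $r\ge1$ and a language complete for $\Sigma_r^p$ or $\Pi_r^p$, according to the parity of $r$, there is a polynomial-time reduction using $r$ alternating blocks of max and min bits, ending with max bits. Nonmembers give value at most $(1-c_r)m$, for a constant $c_r>0$ [17]. The case $r=1$ is the PCP theorem.

(iii) For every language in PSPACE, there is a logarithmic-space reduction using only max bits and coins. Nonmembers give value at most $m-1/2$.

Part (i) restates the theorem that PSPACE has debates against a uniformly random opponent that can be checked with logarithmically many random bits and a constant number of queries. Each random string of the verifier gives one predicate. Part (iii) follows from the public-coin protocol with perfect completeness of [20], by appending max bits for the verifier's computation and imposing its Cook–Levin clauses.

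**Lemma D.5** (see [22]). For every $d$, one can construct in logarithmic space a multigraph on $d$ vertices, with degree bounded by an absolute constant, in which every set $S$ of at most $d/2$ vertices has at least $|S|$ outgoing edges.

Such a graph is obtained from a Margulis expander on at most $2d$ vertices by merging some pairs of vertices, deleting loops, and repeating each edge a constant number of times.
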